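# The Price of Ignoring Position Bias in Bernoulli Rank-1 Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bernoulli rank-1 bandit, item $i$ in position $j$ is clicked with probability $u_iv_j$. Algorithms for this problem coordinate the two choices, so that items are compared in equally visible positions. We ask what this coordination is worth. Suppose that one Thompson sampler picks the item, another picks the position, and both take the clicks at face value. We show that on every instance with distinct entries, the expected $n$-step regret is either $n/(\log n)^{\kappa+o(1)}$, for an explicit $\kappa>1$, or $n/(\log\log n)^{\Theta(1)}$. A comparison of two entries decides which, and adding one unattractive item can move an instance from the first regime to the second. Nevertheless, on almost every run the regret is asymptotically logarithmic, with the constant of the best coordinated algorithms.

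## 1 Introduction

An item that was mostly shown in poor positions has a low click rate, however attractive it is. Rank1ElimKL [Katariya et al., 2017b] is built to avoid this bias. It tests all remaining rows against the same column, and it keeps the data on rows apart from the data on columns. The row means are then scaled by a common factor, and the regret is logarithmic.

These precautions may look unnecessary. The best row is best in every column, and the best column is best in every row. So one could give each factor its own bandit algorithm and expect the bias to fade as the algorithms settle.

To see what can go wrong, suppose that the best row is played $m$ times with a mediocre column. Then the best column is discovered, just as the second row is being explored. The second row gets the credit and overtakes the first. The first row now has $m$ observations against it, and it is not tried again for $e^{\Theta(m)}$ rounds. Such accidents can compound, because each long wait produces more misleading data.

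In this paper we determine how far they compound. We make three contributions. First, when the best arm of one factor looks best under any choice of partners, we find the exact exponent $\kappa$ in the regret $n/(\log n)^{\kappa+o(1)}$. Second, in all other cases we show that the regret is $n/(\log\log n)^{\Theta(1)}$. In particular, no third logarithm appears, however large the matrix. Third, we prove that the bias corrects itself almost surely, at no first-order cost.

We write $d(p,q)$ for the KL divergence between Bernoulli distributions with means $p$ and $q$. Positive constants $c,C$ may change between occurrences. They, and the constants hidden in $O$, $\Theta$ and $\asymp$, may depend on the instance.

## 2 Setting

There are $K\ge2$ rows and $L\ge2$ columns, with unknown parameters
$$1>u_1>\dots>u_K>0,\qquad 1>v_1>\dots>v_L>0 .$$
Let $w_{ij}=u_iv_j$. We assume that these entries are distinct, which holds for almost every instance, and denote by $g$ the least distance between two of them. By transposing if needed, we assume that $w_{21}>w_{12}$.

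In round $t$, the agent plays a pair $(i_t,j_t)$ and observes an independent Bernoulli reward with mean $w_{i_tj_t}$. The *regret of a run* and the *expected regret* are
$$\hat R(n)=\sum_{t=1}^n(w_{11}-w_{i_tj_t}),\qquad R(n)=\mathbb E\hat R(n).$$

## 3 IndTS Algorithm

We call both rows and columns *arms*. Arm $a$ has a *count* $N_a$ of plays, a number $S_a$ of clicks, and an *estimate* $x_a=S_a/N_a$, with $0/0=0$.

**Algorithm 1 (IndTS).** In each round:

1. Draw independent *samples* $\theta_a\sim\mathrm{Beta}(1+S_a,\,1+N_a-S_a)$ for all arms.
2. Play the row with the largest sample and the column with the largest sample.
3. Add the play and its reward to the statistics of both arms.

Thus IndTS consists of two *learners* that run standard Thompson sampling. Neither sees the choices of the other.

## 4 Analysis

The hardness of an instance for IndTS is measured by
$$\kappa=\frac{\log(1-u_Kv_1)}{\log(1-u_1v_2)} .$$
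We have $\kappa>1$ exactly when the best column with the worst row beats the second column with the best row. Otherwise $\kappa<1$.

**Theorem 1.** *If $\kappa>1$, then*
$$R(n)=\frac{n}{(\log n)^{\kappa+o(1)}} .$$
*If $\kappa<1$, then for all sufficiently large $n$,*
$$\frac{n}{(\log\log n)^{C}}\le R(n)\le\frac{Cn}{(\log\log n)^{1/60}} .$$

**Theorem 2.** *In both cases, almost surely,*
$$\lim_{n\to\infty}\frac{\hat R(n)}{\log n}=\sum_{i=2}^K\frac{w_{11}-w_{i1}}{d(w_{i1},w_{11})}+\sum_{j=2}^L\frac{w_{11}-w_{1j}}{d(w_{1j},w_{11})} .$$

This limit is the constant in the lower bound of Katariya et al. [2017a]. The theorems are compatible because the time to settle on $(1,1)$ is finite but has an extremely heavy tail.

Apart from the ordering of the entries, we use the rank-1 structure only through the following lemma. It says that if all rows and columns in use earn the same average, then a single entry is being played.

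**Lemma 1.** *Let $N_{ij}\ge0$, and let $p,q>0$ with $\ell=pq\le1$. Put $E_i=\sum_jN_{ij}(w_{ij}-\ell)$ and $E'_j=\sum_iN_{ij}(w_{ij}-\ell)$. Then*
$$\sum_{i,j}N_{ij}(w_{ij}-\ell)^2\le\sum_iE_i\log\frac{u_i}{p}+\sum_jE'_j\log\frac{v_j}{q} .$$

*Proof.* The right side equals $\sum_{i,j}N_{ij}(w_{ij}-\ell)(\log w_{ij}-\log\ell)$, and the logarithm has slope at least one on $(0,1]$. ∎

*Proof sketch of the theorems.* Complete proofs are in the appendix. Lemma 1 implies that the play moves through finitely many dominant pairs with increasing means. While one pair dominates, the other arms are explored essentially independently of each other.

Suppose that a better column takes over at time $T$. The estimate of the dominant row starts to rise, which leaves a rival row about $T/\log T$ rounds to overtake it. In the situations that matter, this has probability $(\log T)^{-\Theta(1)}$. It buries the dominant row for $e^{\Theta(T)}$ rounds. So linear regret at horizon $n$ comes from an accident at time $T\approx\log n$.

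If $\kappa>1$, only bad rewards can keep the best column out of play until that time, and their probability is $T^{-\kappa+o(1)}$. If $\kappa<1$, an earlier accident at time about $\log T$ can do it, with probability $(\log T)^{-O(1)}$. Longer chains of accidents cannot add a logarithm, since the last one already costs a power of $\log T$. Finally, the probability of any accident after time $T$ tends to zero, which leads to Theorem 2.

## 5 Examples

Let $v=(0.9,0.45)$. Theorem 1 gives the following rates.

| $u$ | $\kappa$ | $R(n)$ |
|---|---|---|
| $(0.8,0.6)$ | $\approx1.74$ | $n/(\log n)^{\kappa+o(1)}$ |
| $(0.8,0.6,0.45)$ | $\approx1.16$ | $n/(\log n)^{\kappa+o(1)}$ |
| $(0.8,0.6,0.35)$ | $\approx0.85$ | $n/(\log\log n)^{\Theta(1)}$ |

The rate is governed by the worst item. As $u_3$ decreases to $0.4$, the exponent of $\log n$ decreases to one, and then it jumps to zero. These rates are asymptotic, and we make no claim about the horizon at which they become visible.

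## 6 Related Work

Rank-1 bandits were introduced by Katariya et al. [2017a; 2017b]. Trinh et al. [2020] attain the constant of Theorem 2 in expectation, with a Thompson sampler that keeps statistics for each entry. Zimmert and Seldin [2018] mention running one bandit algorithm per factor. They note that the rewards are then not i.i.d., and design a synchronized algorithm instead. Hill et al. [2017] deployed one probit Thompson sampler per factor as a baseline, and it converged fastest in their live experiment. We know of no published regret rate for IndTS.

Independent bandit learners are also studied in games. Hansen et al. [2021] show that their experiments can become correlated. Xiong et al. [2024] prove that two Thompson samplers converge to an equilibrium under conditions on the payoffs.

The closest quantitative work is that of Fan and Glynn [2021] on a single learner. They show that optimized algorithms have heavy regret tails, and that misspecification can make the expected regret polynomial. The ratio of logarithms in $\kappa$ appears there as a Bernoulli tail exponent, and our use of early bad rewards follows their idea. What is new here is that a second learner exponentiates the resulting delay, once or twice. Fan and Glynn [2022] prove strong laws like Theorem 2 for a single learner. The split into high and low rounds in Appendix A.3 follows Agrawal and Goyal [2013].

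## 7 Conclusions

Without coordination, position bias corrects itself almost surely, but so slowly on rare runs that the expected regret is nearly linear. We identified the two possible rates and the boundary between them. The exact power of $\log\log n$ remains open. So does the case of tied entries, which includes the symmetric benchmark of Katariya et al. [2017b].

## A Proofs of Theorems 1 and 2

### A.1 Preliminaries

Parameters that tend to infinity are taken sufficiently large, and we omit rounding.

**Posterior tails.** For an arm with statistics $N,S,x$ and a level $y\in(0,1)$, let
$$\pi(y)=P(\theta>y),\qquad I(y)=N\,d(x,y)\,\mathbf 1\{x<y\},\qquad h=yN-S .$$
The identity $\pi(y)=P(\mathrm{Bin}(N+1,y)\le S)$ and standard binomial bounds give
$$\frac{1-y}{N+1}e^{-I(y)}\le\pi(y)\le e^{-I(y)},\qquad \pi(y)\ge(1-y)^{N+1}. \tag{1}$$
Symmetric bounds hold for the lower tail. For fixed $y$, we have $d(x,y)\asymp(x-y)^2$.

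The posterior density is proportional to $\theta^S(1-\theta)^{N-S}$. On $[y,1)$ we have $\theta^S\ge y^S$, and if $h>0$ the log-density has slope at most $-4h$. Hence
$$|(\log\pi)'(y)|\le\frac{N+1}{1-y},\qquad \pi(y+z)\le e^{-4hz}\pi(y)\quad(h>0,\ z\ge0). \tag{2}$$

Let $\bar x=(S+1)/(N+2)$ and $\theta_+=\mathbb E[\theta\mid\theta>y]$. By Bayes' rule, a click and a non-click multiply $\pi(y)$ by
$$\frac{\theta_+}{\bar x}\qquad\text{and}\qquad\frac{1-\theta_+}{1-\bar x}, \tag{3}$$
respectively. If $h>0$, then $y\le\theta_+\le\min\{(1+y)/2,\ y+1/(4h)\}$.

**Concentration.** From a stopping time $s$, let $X_k$ be the sum of the next $k$ rewards of an arm, each centered at the entry played. The maximal Azuma–Hoeffding inequality gives
$$P(\exists k:|X_k|>\varepsilon k+D)\le2e^{-8\varepsilon D}. \tag{4}$$
This also holds if some rewards are instead centered at their mean given the past and the choice of that arm's learner only.

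For $t_0\ge s$, let $\mathcal G(s,t_0)$ be the following event. At all times $t\ge t_0$, every arm $a$ has a centered sum since $s$ of at most $\sqrt{2N_a\log t}$ in absolute value, and its next sample is within $\sqrt{2\log t/N_a}$ of $x_a$. By (1), Azuma's inequality and a union bound, this event has probability $1-O(1/t_0)$ given the history at $s$.

**Incumbents and challengers.** Fix a pair $(i,j)$, with *value* $w=w_{ij}$. Its two arms are the *incumbents*, and all other arms are *challengers*. A challenger is *better* or *worse* according to how its parameter compares with that of its learner's incumbent. Its *rate* is $\pi_a=\pi_a(w)$. Let $Z(t)$ be the number of rounds up to $t$ in which the pair is not played.

For a constant $\beta\in(0,1/20]$, a time $s$ is *$\beta$-clean* for the pair if:

- $Z(s)\le s/2$, and both incumbents have estimates within $s^{-5\beta}$ of $w$;
- every challenger has rate at most $s^{-1/2}$;
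- every challenger has count at most $s^{\beta/2}$ or estimate at most $w-g/2$.

It is *lasting* if also $Z(2s)-Z(s)<s^\beta$.

### A.2 The general upper bound and Theorem 2

Fix a large $t_0$. By Lemmas 2 and 3, with probability $1-O(1/t_0)$ there is a clean and lasting time in $[t_0,t_0^C]$. It is one of a bounded number of stopping times, namely the first clean time in $[H,2H]$ for a given pair and a given $H$ from Lemma 2.

From each of these stopping times, apply Lemma 6 at most $K+L$ times. By a union bound, with probability $1-O((\log t_0)^{-1/60})$ we reach a clean time $s$ for $(1,1)$ with $\log s\le Ct_0^C$. This pair has no better challenger. So, up to a further probability $O(t_0^{-c})$, the coupling of Lemma 4 holds forever, and $\hat R(n)\le s+O(n^{1/20})$. Taking $t_0$ to be a small power of $\log n$ gives
$$R(n)=O\big(n/(\log\log n)^{1/60}\big).$$

Now consider a challenger in this coupling, with reward mean $\mu<w_{11}$. By (1) and the strong law, its rate after $k$ plays is $\exp(-(1+o(1))k\,d(\mu,w_{11}))$. By the Borel–Cantelli lemma, its geometric waiting times are eventually within a factor $k^2$ of their means. Hence its count at time $n$ is $(1+o(1))\log n/d(\mu,w_{11})$. No two challengers are played together after $s$. So the limit in Theorem 2 holds with probability $1-O((\log t_0)^{-1/60})$, and we let $t_0\to\infty$. ∎

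### A.3 The upper bound when $\kappa>1$

Fix $y\in(w_{12},w_{K1})$ and put $\kappa_y=\log(1-w_{K1})/\log(1-y)>1$. Let $n_0=n^\eta$ and $\lambda=\log n_0$, for a small $\eta>0$. The constants below do not depend on $\eta$.

For one learner and a given level, a round is *low* if none of its samples exceeds the level. It is *high* if the learner plays an arm other than 1 with a sample above the level. Every suboptimal choice is of one of these kinds. Let $W_k$ be the number of low rounds while arm 1 has count $k$. When all other samples are below the level, arm 1 is played if its own sample is above it. So $W_k$ is dominated by the number of failures before a success, where the success probability is the tail of arm 1 at that level.

**Low column rounds.** We use level $y$. For $x\le y$,
$$d(x,w_{K1})\ge\kappa_y\,d(x,y),$$
because the difference is concave in $x$, zero at $0$, and positive at $y$. All rewards of column 1 have conditional mean at least $w_{K1}$. So at any fixed count, the Chernoff bound gives $P(I(y)\ge z)\le e^{-\kappa_yz}$.

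Let $k_0=\log^2\lambda$. For $k<k_0$, (1) yields
$$P(W_k\ge\lambda/k_0)\le P\big(\pi(y)\le k_0^2/\lambda\big)+e^{-k_0}\le\lambda^{-\kappa_y+o(1)} .$$
For $k\ge k_0$, we have $P(W_k>0)\le2e^{-ck}$. Thus there are at most $\lambda$ low rounds in total, except with probability $\lambda^{-\kappa_y+o(1)}$. All further exceptional probabilities are smaller than any power of $1/\lambda$.

**High column rounds.** Fix $t\in\{n_0,n\}$. By (1) and (4), with probability $1-O(1/t)$, no column $j>1$ with count above $C\log t$ draws a sample above $y$ by time $t$. So there are $O(\log t)$ high rounds up to $t$.

**The column learner after $n_0$.** Except with probability $O(e^{-c\sqrt\lambda})$, every column with count at least $\sqrt\lambda$ always has an estimate within a small constant of the interval spanned by its entries. While this holds, a column with a smaller count is chosen with probability at least $e^{-C\sqrt\lambda}$, by (1) at level $(1+w_{11})/2$. By Markov's inequality, all counts reach $\sqrt\lambda$ by time $n_0$, except with probability $n_0^{-1+o(1)}$. In every later round, column 1 is then chosen with conditional probability $1-o(1)$.

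**Rows.** Apply (4) with $\varepsilon=g/8$ and $D=\lambda$. Center the rewards given both choices up to $n_0$, and given only the row afterwards. Only $O(\lambda)$ of the first $n_0$ rounds avoid column 1. So on the above events, every row satisfies
$$|S_i-w_{i1}N_i|\le gN_i/4+C\lambda$$
at all times. Hence its estimate is within $3g/8$ of $w_{i1}$ once its count exceeds $C\lambda$.

Use level $(w_{11}+w_{21})/2$. By (1), the expected number of high rounds on these events is $O(\log n)$. Each $W_k$ contributes at most $e^{C\lambda}$ in expectation for $k\le C\lambda$, and $O(e^{-ck})$ for larger $k$. Altogether,
$$R(n)\le n\lambda^{-\kappa_y+o(1)}+O(n^{C\eta}+\log n).$$
Choose $\eta<1/(2C)$, and then let $y\downarrow w_{12}$. ∎

### A.4 The lower bounds

A *trap of depth $m$* for a suboptimal pair is a state of the algorithm in which:

- all counts are $O(m)$ and tend to infinity, and better challengers have counts at least $m$;
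- the incumbents have estimates at least $w-o(1)$;
- the challengers have estimates in $[c,w-c]$.

We always consider families of such states, with bounds that are uniform as $m\to\infty$.

We create a first trap by prescribing choices and rewards. A *block* with frequency $z$ plays one pair repeatedly and gets $\lfloor kz\rfloor$ clicks in its first $k$ rounds. Fix $0<z<w_{KL}/(2K)$ and let $M=m^{1/5}$. The target pair is $(1,2)$ if $\kappa>1$, and $(K,1)$ if $\kappa<1$.

First, play every challenger with the other learner's incumbent, in a block of length $M$ and frequency $z$. Then continue as follows.

- If $\kappa>1$, play $(K,1)$ for $m$ rounds with frequency $2z$. Then play $(1,2)$ for $M^2$ rounds with frequency one.
- If $\kappa<1$, play $(K-k,1)$ for $m$ rounds with frequency $(k+1)z$, for $k=1,\dots,K-1$ in turn. Then play $(K,1)$ for $Cm$ rounds with frequency one, where $C$ is large.

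Both scripts end in a trap of depth $m$.

The prescribed choices cost a factor $e^{-o(m)}$ in probability. Indeed, the rivals of a prescribed arm always have estimates at most $1/2$, so it is chosen with probability at least $c2^{-N_a}$. Apart from $O(M^2)$ choices with $N_a=O(M^2)$, its estimate leads by a constant and all counts are at least $M$. It is then chosen with probability $1-o(1)$. Finally, $M^4=o(m)$.

**Case $\kappa>1$.** The script has probability at least
$$w_{K1}^{2zm}(1-w_{K1})^me^{-o(m)} .$$
Apply Lemma 8 with $b$ being column 1 and $r$ being row 2. Its rate condition holds, since row 2 has the same statistics as column 1 if $K=2$, and count $M$ otherwise. With probability at least $m^{-C}$, we reach a trap for $(2,1)$. By (1), its depth $T$ satisfies
$$e^{m(d(2z,w_{12})-o(1))}\le T\le e^{Cm} .$$

Take $m=(1+z)\log\log n/d(2z,w_{12})$. Then $T/\log n\to\infty$ and $T=o(n)$. By Lemma 7, with probability $1-o(1)$, row 1 is not played again by time $n$, and the regret is at least $gn/2$. Letting $z\downarrow0$ gives $R(n)\ge n/(\log n)^{\kappa+o(1)}$.

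**Case $\kappa<1$.** Now $w_{K1}<w_{12}<w_{21}$, and so $K\ge3$. The script has probability at least $e^{-Cm}$. Among the better challengers, row 1 has the highest rate, because their counts are equal and its estimate is highest. Column 2 has count $M$, so its rate is higher still.

Lemma 8, applied to row 1 and column 2, gives a trap for $(1,2)$ of depth $m_1=e^{\Theta(m)}$. In it, row 2 has count $O(m)$ and hence a higher rate than column 1. A second application, to column 1 and row 2, gives a trap for $(2,1)$ of depth $m_2=e^{\Theta(m_1)}$. The two applications succeed with probabilities at least $m^{-C}$ and $m_1^{-C}$. So the total probability is still at least $e^{-Cm}$.

Take $m=A\log\log\log n$ with a large constant $A$. Then $\log^2n\le m_2\le\sqrt n$, and Lemma 7 gives $R(n)\ge n/(\log\log n)^C$. ∎

## B Technical Lemmas

**Lemma 2.** *On $\mathcal G(0,t_0)$, there are a pair and an $H\in\{t_0^{50^k}/8:1\le k\le KL\}$ such that $Z(4H)\le H^{1/40}$.*

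*Proof.* Fix a small $\varepsilon>0$. In this proof, constants in $O(\cdot)$ do not depend on $\varepsilon$, and all times are at least $t_0$. Let $\rho(t)$ be the average reward up to $t$, and let $G_a^\ell=S_a-\ell N_a$. Note that $\rho\ge w_{KL}/2$.

Suppose that $\rho\ge\ell$ on $[s,t]$. At each of these times, each learner has an arm with linear count and estimate at least $\ell-\varepsilon/4$. So the arm that it plays has a sample of at least $\ell-\varepsilon/2$. Considering the last play of arm $a$ in $(s,t]$, if any, we get
$$G_a^\ell(t)\ge\min\{G_a^\ell(s),\ -\varepsilon N_a(t)-C_\varepsilon\log t\}. \tag{5}$$

Suppose in addition that $\rho(t)\le\ell+\varepsilon$ and that all $G_a^\ell(s)\ge-O(\varepsilon t)$. The $G_a^\ell(t)$ of one learner sum to at most $\varepsilon t$, so by (5) they are all $O(\varepsilon t)$ in absolute value. Lemma 1, with $N_{ij}$ the number of plays of $(i,j)$, gives
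$$\sum_{i,j}N_{ij}(w_{ij}-\ell)^2=O(\varepsilon t). \tag{6}$$
Hence some pair has value within $O(\sqrt\varepsilon)$ of $\ell$ and satisfies $Z(t)=O(\varepsilon t)$.

**Settled times are frequent.** Given $t$, let $\ell$ be the minimum of $\rho$ on $[\varepsilon t,t]$. If $\rho(t)\le\ell+\varepsilon$, then (6) gives a pair with $Z(t)\le C_0\varepsilon t$. We call any time with this property *settled* on the pair. Otherwise, replace $t$ by the minimizer. This lowers $\rho$ by $\varepsilon$, so it happens at most $1/\varepsilon$ times. Thus every interval $[t,C_\varepsilon t]$ contains a settled time.

**The value cannot fall.** Let $s$ be settled on a pair of value $w$. We claim that $\rho\ge w-C_1\sqrt\varepsilon$ from $s$ on, for a large constant $C_1$. At a first violation $t$, put $\ell=\rho(t)$. Then $G_a^\ell(s)\ge G_a^w(s)\ge-O(\varepsilon s)$. By (6), some entry is within $O(\sqrt\varepsilon)$ of $\ell$. This is impossible if $C_1$ is large and $C_1\sqrt\varepsilon<g/4$.

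**A departure is permanent.** For $t\ge s$, the last claim and (5) show that every challenger has
$$G_a^w(t)\ge-s-O(\sqrt\varepsilon)Z(t)-C_\varepsilon\log t .$$
Apply Lemma 1 with $p,q$ equal to the parameters of the incumbents, so that their terms vanish. This gives
$$Z(t)\le C\sum_{\text{challengers }a}|G_a^w(t)|+C\log t .$$
So there are $\delta\in(0,1)$, independent of $\varepsilon$, and a large $B$ with the following property. If $Z(t)\ge B\max\{s,\log t\}$, then some challenger has $G_a^w(t)\ge\delta Z(t)$. Its estimate is at least $w+\delta$ and its count is at least $\delta B\log t$, so its sample exceeds $w+\delta/2$. If also $Z(t)\le\delta t/4$, then both incumbents have smaller samples, and $Z$ increases.

Hence $Z(t_1)\ge B\max\{s,\log t_1\}$ implies $Z(t)\ge\delta t/4-1$ for all $t\ge2t_1$. If $C_0\varepsilon<\delta/5$, none of these times is settled on the same pair.

**Conclusion.** Let $t_k=t_0^{50^k}$, and pick a settled time $s_k\in[t_k,C_\varepsilon t_k]$. If its pair has $Z(t_{k+1}/2)\ge Bs_k$, then the pair of $s_{k+1}$ has a strictly larger value. This must fail for some $k<KL$. For that $k$, take $H=t_{k+1}/8$. ∎

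**Lemma 3.** *Fix a pair, and condition on the history at a time $s_0\le H^{1/40}$. Except with probability $O(1/H)$, if $Z(2H)\le H^{1/40}$, then $[H,2H]$ contains a $1/20$-clean time.*

*Proof.* Let $t\in[H,2H]$ and $Z(t)\le H^{1/40}$. On $\mathcal G(s_0,H)$, the estimates and samples of the incumbents are within $t^{-1/3}$ of $w$. So if $t$ is not clean, some rate exceeds $t^{-1/2}$. By (2), that challenger draws a sample above $w+t^{-1/3}$ with probability at least $H^{-1/2}/3$, and then $Z$ increases. The probability of at most $H^{1/40}$ successes in $H$ such trials is $O(1/H)$. ∎

From a $\beta$-clean stopping time $s$, we define a *solo chain* for each challenger $a$. It starts from the statistics of $a$ and *fires* whenever its sample exceeds $w$. It then receives the next of a sequence of i.i.d. rewards, whose mean is the entry formed by $a$ and the other learner's incumbent. The chains are independent. Given its rewards, a chain has independent geometric holding times.

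Let $\sigma_a$ be the first time $t$ by which chain $a$ has fired at least $t^\beta$ times, and let $\sigma=\min_a\sigma_a$. We call $a$ *dormant* at time $t$ if $N_a(s)>t^{\beta/2}$. Probabilities in Lemmas 4–6 are conditional on the history at $s$.

**Lemma 4.** *The chains can be coupled with IndTS so that the following hold with probability $1-O(s^{-\beta})$. No chain fires while dormant, and $\sigma_a=\infty$ for every worse challenger. In each round of $(s,\sigma]$, at most one chain fires, and a challenger is played exactly when its chain fires, with the same reward.*

*Proof.* Use the same samples and rewards for as long as the processes agree.

A dormant arm has estimate at most $w-g/2$. So in round $t$ it draws a sample above $w-g/4$ with probability at most $e^{-ct^{\beta/2}}$. For a worse challenger that is not dormant at $t$, Hoeffding's inequality and (1) give $P(\sigma_a=t)\le2e^{-ct^\beta}$. Both bounds sum over $t\ge s$ to $O(1/s)$.

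On $\mathcal G(s,s)$, up to $\sigma$ and while the processes agree, the samples of the incumbents are within $Ct^{-5\beta}$ of $w$. So they can first disagree only if a challenger's sample falls in this interval, or if two chains fire together. We bound both events on $[t,2t]$ and sum over $t=s,2s,4s,\dots$

Chains that are not dormant have counts $O(t^\beta)$. By (2), the probability that such a chain's sample falls in the interval is $O(t^{-4\beta})$ times its rate. The expected sum of the rates up to $\min\{\sigma,2t\}$ is the expected number of firings, which is $O(t^\beta)$. So the first event has probability $O(t^{-3\beta})$.

Let $\tau_k$ be the time of the $k$-th firing of a chain. A geometric variable $Y$ satisfies $xP(Y=x)\le1$ for all $x$. Writing $\tau_k-s$ as a sum of $k$ holding times, we get $(x-s)P(\tau_k=x)\le k$. The first holding time alone gives $P(\tau_k=x)\le s^{-1/2}$. Hence $P(\tau_k=x)=O(t^{-1/2})$ for $x\in[t,2t]$ and $k=O(t^\beta)$. By independence and a union bound over pairs of firings, the second event has probability $O(t^{2\beta-1/2})$. ∎

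The next lemma says that, at any given time, a chain is unlikely to be about to take over.

**Lemma 5.** *Fix $t\ge2s$ and a chain $a$ that is not dormant at $t$. Put*
$$\Lambda=\log t,\qquad\nu=N_a(s)+\Lambda,\qquad\Delta=\sqrt{\Lambda/\nu}.$$
*Except with probability $O(\Lambda^{-1/30})$, if the chain has fired fewer than $t^\beta$ times by time $t$, then at that time its count is $O(\nu)$ and its rate is at most $\nu\Lambda^{-1/30}/t$.*

*Proof.* Let state $k$ be the state after $k$ firings. Denote its rate by $p_k$ and its value of $I(w)$ by $I_k$. The reward mean $\mu$ satisfies $|\mu-w|\ge g$.

By (4), except with probability $O(1/t)$, all states $k\ge k^*=C\nu$ have estimates within $g/2$ of $\mu$. For a worse challenger these states have $p_k\le t^{-2}$, so the chain passes $k^*$ by time $t$ with probability at most $1/t$. For a better challenger they have $p_k\ge1/2$.

By (1), any state with count $O(\nu)$ and rate in $[t^{-2},t^{-3/4}]$ satisfies
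$$I(w)\asymp\Lambda,\qquad N\asymp\nu,\qquad w-x\asymp\Delta,\qquad h\asymp\sqrt{\nu\Lambda}. \tag{7}$$
We consider only states $k<t^\beta$. Call a state *critical* if $1\le tp_k\le\nu^3$, and *fast* if $tp_k>\nu^3$. Critical states have $k<k^*$, satisfy (7), and have $I_k=\Lambda+O(\log\nu)$.

**There are at most $\nu^{0.6}$ critical states.** First let $\nu\le\Lambda^{1.1}$. At fixed $k$ and in the critical range, one more click lowers $I_k$ by at least $c\Delta$. So $O(\Delta^{-1}\log\nu)$ click totals are critical, and each has probability $O((k+1)^{-1/2})$. The expected number of critical states is therefore $O(\nu^{0.55}\log\nu)$. By Markov's inequality, the claim fails with probability $O(\Lambda^{-1/30})$.

Now let $\nu>\Lambda^{1.1}$, so that $\Delta=o(1)$. Except with probability $O(1/\nu)$, any $C\log\nu$ or more consecutive rewards among the first $k^*$ have an average within $g/2$ of $\mu$. Let $k<l$ be critical, and let $z$ be the average reward between them. The function $Nd(x,w)$ is convex in $(S,N-S)$. So $(I_l-I_k)/(l-k)$ lies between the values, at the two states, of
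$$z\log\frac xw+(1-z)\log\frac{1-x}{1-w}=\frac{(w-z)(w-x)}{w(1-w)}+O(\Delta^2).$$
If $l-k\ge C\log\nu$, both values have the same sign and size at least $c\Delta$. Hence $l-k=O(\Delta^{-1}\log\nu)=o(\nu^{0.6})$.

**The state at time $t$.** Condition on rewards with the above properties. Call a state *bad* if $tp_k>\nu\Lambda^{-1/30}$. It remains to show that the chain is unlikely to be in a bad state at time $t$. The mean holding times of the fast states sum to $O(t/\nu^2)$, and so
$$\sum_{k\text{ bad}}1/p_k=O(t\nu^{-0.4}\Lambda^{1/30}). \tag{8}$$

Consider first the bad states with $\mathbb E\tau_k-s\le t\Lambda^{-1/30}$. The chain leaves the last of them after $O(t\Lambda^{-1/30})$ rounds in expectation. Since $t-s\ge t/2$, it occupies one of them at time $t$ with probability $O(\Lambda^{-1/30})$.

For any other bad $k$, the earlier states that are not fast have total mean holding time at least $t\Lambda^{-1/30}/2$. Either one of them has rate below $1/t$, or there are at most $\nu^{0.6}$ of them. In both cases, using Cauchy–Schwarz in the second, $\tau_k$ has standard deviation at least $ct\Lambda^{-1/30}\nu^{-0.3}$.

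A sum of independent geometric variables is log-concave. An integer-valued log-concave variable $Y$ satisfies $\max_xP(Y=x)\le(\operatorname{Var}Y)^{-1/2}$ [Bobkov et al., 2022]. The chain is in state $k$ at time $t$ with probability at most $\max_xP(\tau_k=x)/p_k$. By (8), these probabilities sum to $O(\nu^{-0.1}\Lambda^{2/30})=O(\Lambda^{-1/30})$. ∎

**Lemma 6.** *Let $s$ be a $\beta$-clean stopping time for a suboptimal pair. Let $Q(s)$ be $\log s$ plus the largest count of a better challenger, if there is one. There are a constant $\beta'$ and a stopping time $s'$ for which the following holds, except with probability $O((\log s)^{-1/60})$. If $s$ is lasting, then $s'$ is $\beta'$-clean and lasting for a pair in which one incumbent is replaced by a better arm, and $Q(s')\le CQ(s)$.*

*Proof.* Work on $\mathcal G(s,s)$ and the event of Lemma 4. By (1) and (4), except with probability $O(1/s)$, the chain of a better challenger has rate at least $e^{-CQ(s)}$ for its first $O(Q(s))$ firings, and at least $1/2$ afterwards. Markov's inequality gives $\log\sigma=O(Q(s))$, except with probability $O(1/s)$. If $s$ is lasting, then $\sigma\ge2s$.

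Write $t=\sigma=\sigma_b$. By symmetry, let the pair be $(i,j)$ and let $b$ be a column. Set $s'=t^{1+c_1}$ for a small constant $c_1\le1/4$. On the coupling event, $\sigma$ can be read from the history of IndTS, and we define $s'$ from that history.

The other chains are independent of $\sigma_b$ and have fired fewer than $t^\beta$ times. After a union bound over $b$, the conclusion of Lemma 5 holds at time $t$ for all of them that are not dormant.

A challenger that is dormant, or has rate below $t^{-2}$, draws no sample above $w-Ct^{-5\beta}$ up to time $2s'$, except with probability $O(t^{-1/2})$. Each remaining challenger $a\ne b$ satisfies (7). Give it a quota of $q_a=\Lambda^{-1/60}/\Delta$ further plays.

Within its quota, $h$ changes by a factor $1+o(1)$ and the rate grows by at most a constant factor. This is trivial if $q_a<1$. Otherwise $\Delta=o(1)$, and by (3) each play multiplies the rate by at most $1+O(\Delta)$.

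The quotas are $O(t^{\beta/2})$. Until one is exceeded, and up to time $2s'$, induction on $\mathcal G(s,s)$ shows the following. The sample of $b$ is $w_{ib}+o(1)$, so column $j$ is not played. Moreover, $k$ rounds after $t$, the samples of both $i$ and $b$ exceed
$$y_k=w+\tfrac g2\min\{k/t,1\}-Ct^{-5\beta}.$$
By (2), the expected number of rounds in which $a$ is within its quota and draws a sample above $y_k$ is at most
$$C\pi_a\Big(\frac th+s'e^{-gh}\Big)\le\frac{C\pi_at}{h}\le\frac{C\Lambda^{-1/30}}{\Delta}.$$
Here $\pi_a$ and $h$ are taken at time $t$, and we used that $h\ge c\Lambda$ and $c_1$ is small. By Markov's inequality, some quota is exceeded with probability $O(\Lambda^{-1/60})$.

The rounds after $2t$ contribute only $C\pi_as'e^{-gh}\le t^{-c}$ to this expectation. So, except with probability $O(t^{-c})$, all rounds in $(2t,2s']$ play $(i,b)$.

At time $s'$, the estimates of $i$ and $b$ are $w_{ib}+O(t/s')$. All other arms have estimates at most $w+o(1)$, and tails at level $w_{ib}$ of at most $t^{-3/4}$. Hence $s'$ is clean and lasting for $(i,b)$, with $\beta'=c_1/10$. Every better challenger $a$ of $(i,b)$ was a better challenger before, and its count is $O(N_a(s)+\log t)$. Thus $Q(s')\le CQ(s)$. ∎

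**Lemma 7.** *Start from a trap of depth $m$. There is $c_0>0$ such that, for any later time $t\le e^{c_0m}$, the following hold up to $t$ with probability $1-o(1)$. No challenger is played while its count exceeds $\log t/(2c_0)$, and so no better challenger is played. The estimates of the challengers stay in $[c_0,w-c_0]$.*

*Proof.* Let $M\to\infty$ be the least count. Apply (4) with $\varepsilon=M^{-1/3}$ and $D=\varepsilon M$. Center the rewards of challengers at the entry played, and those of incumbents given only their own learner's choice. With probability $1-o(1)$, the centered sums never change an estimate by more than $\varepsilon$.

Until a better challenger is played, the rewards of challengers have means in $[w_{KL},w-g]$. So their estimates stay in $[\delta,w-4\delta]$ for a constant $\delta\in(0,1/4)$. While both incumbents have estimates above $w-\delta$, each learner picks a challenger with probability $o(1)$, by (1). The rewards of the incumbents then have means at least $w-o(1)$. By induction, so do their estimates.

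An incumbent with count $k$ draws a sample below $w-2\delta$ with probability at most $e^{-2\delta^2k}$, and it is played with probability at least $1/2$. So the expected number of such samples is $O(\sum_{k\ge M}e^{-2\delta^2k})=o(1)$. A challenger with count above $\log t/(4\delta^2)$ draws a sample above $w-2\delta$ with probability at most $t^{-2}$. A union bound proves the claim with $c_0=2\delta^2$. ∎

**Lemma 8.** *Start from a trap of depth $m$. Let $b$ be a better challenger with the highest rate, and put $T=1/\pi_b=e^{\Theta(m)}$. Let $r$ be a worse challenger of the other learner, with $\pi_r\ge\pi_b$. Suppose that the pair formed by $b$ and $r$ has value $w'>w$, and that its only better challenger is a current incumbent.*

*Then, with probability at least $m^{-C}$, IndTS reaches a trap of depth $T$ for this pair. In it, all arms other than $b$, $r$ and the old incumbents have counts $O(m)$.*

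*Proof.* By Lemmas 7 and 3 with $H=e^{\sqrt m}$, with probability $1-o(1)$ we reach a clean time $s\in[H,2H]$. At that time the challengers have counts $O(m)$ and estimates in $[c,w-c]$. Those that were played are worse and have counts $O(\sqrt m)$, so the assumptions on the rates still hold. The event of Lemma 4 and $\mathcal G(s,s)$ fail with probability $O(e^{-c\sqrt m})$, which is negligible compared with $m^{-C}$.

**Prescribing rewards.** While an estimate stays in $[c,w-c]$, (3) shows that a click multiplies the rate by a factor in $[1+c,C]$, and a non-click by a factor in $[c,1-c]$.

A solo chain with rate above $m^2/T$ belongs to a worse challenger. By (1) and (4), with probability $1-o(1)$, its estimate stays in such an interval and its rate falls below $m^2/T$ within $O(m)$ firings. From there, prescribe non-clicks for each chain until its rate is at most $1/T$. Call this its *resting state*, which may be its initial state.

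The resting rates of $r$ and $b$ are $\Theta(1/T)$. For these two chains, next prescribe clicks until their rates reach $m^{10}/T$ and $m^{16}/T$, respectively. We have prescribed $O(\log m)$ rewards, which has probability at least $m^{-C}$. They move the estimates by $o(1)$, because the counts involved are at least $cm$ by (1).

**Aligning the chains.** In each chain, consider the states before its last prescribed one, other than the resting state. Their mean holding times sum to $O(T)$. So for a large constant $A$, their total duration is at most $AT/2$ with probability at least $1/2$. Let $t_1=s+AT$.

Each chain other than $b$ and $r$ is then in its resting state at $t_1$ with probability at least $c$. For $b$ and $r$, the resting time has mass at least $c/T$ at each integer in $[1,AT]$, and the last state is held for $T/m^{16}$ rounds with probability at least $c$. So each is in its last state at $t_1$ with probability at least $cm^{-16}$. By independence and Lemma 4, with probability at least $m^{-C}$, IndTS has at time $t_1$
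$$\pi_b\asymp m^{16}/T,\qquad\pi_r\asymp m^{10}/T,\qquad\pi_a\le1/T\ \text{ for all other challengers}.$$

**The takeover.** For the next $2T/m^5$ rounds, the samples of the old incumbents are within $m^{-3}$ of $w$ on $\mathcal G(s,s)$. By (2), an arm with count $O(m^2)$ has tails $(1+o(1))\pi_a$ at the levels $w\pm m^{-3}$.

Suppose that a challenger with count $O(m)$ and rate $p$ receives i.i.d. rewards with mean at least $w'$. With probability at least $c$, every initial segment of these rewards has average at least $w$. The function
$$I(w)=\sup_{\lambda\le0}\big[\lambda S-N\log(1-w+we^\lambda)\big]$$
is subadditive in $(N,S)$ and vanishes on such segments. So it never exceeds its initial value, which is at most $\log(1/p)$. By (1), the rate stays above $cp/m^2$ for the next $m^2$ plays. If the arm is played whenever its sample exceeds $w+m^{-3}$, these plays take at most $m^5/p$ rounds, except with probability $O(1/m)$.

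Apply this first to $b$. It gets $m^2$ plays within $T/m^{11}$ rounds. With probability $1-o(1)$, no other challenger draws a sample above $w-m^{-3}$ in that time. All rewards of $b$, with the old incumbent or with $r$, have mean at least $w'$. So by (1) and (4), except with probability $o(1)$, its estimate then stays above $w'-o(1)$ and it is played in every round of the next step.

Now apply the same argument to $r$, whose rewards have mean $w'$. It gets $m^2$ plays within $T/m^5$ rounds. With probability $1-o(1)$, the remaining challengers draw no sample above $w-m^{-3}$ in that time.

Both steps succeed with probability at least $c$. At the end, $b$ and $r$ have estimates at least $w'-o(1)$. The old incumbents have estimates $w+o(1)$ and counts between $T$ and $O(T)$. The other arms are unchanged since $t_1$. This is the required trap. ∎
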